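# A Sharp Threshold for Horizon Uncertainty in the Max k-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the number of trials must be known in the max $k$-armed bandit problem. We work in the model of Streeter and Smith, with a fixed number $k\ge2$ of generalized extreme value arms that have bounded parameters and shape $\xi\le0$. A strategy is told only that it will be stopped after between $n$ and $\lambda n$ trials. We show that there is an absolute constant $\lambda^*$, with $2\le\lambda^*<3$, such that the worst-case regret against the best single arm can be driven to zero as $n\to\infty$ if and only if $\lambda\le\lambda^*$. If nonzero shapes are also bounded away from zero, the same constant separates polynomially small regret from regret of order $1/\ln n$, whose leading constant we characterize. The lower bounds hold even when the payoff distributions are known.

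**Keywords:** max $k$-armed bandit problem, unknown horizon, minimax lower bounds

## 1 Introduction

In the classical $k$-armed bandit problem, a player allocates trials among $k$ slot machines in order to collect a large total payoff. The best machine is the one with the highest mean, however long the game lasts. Advance knowledge of the number of trials, or *horizon*, is worth only a constant factor in worst-case regret.

In the max $k$-armed bandit problem only the largest payoff counts, and the best machine depends on the horizon. A steady machine may be best for a short game and an erratic one for a long game. Streeter and Smith [10] gave an asymptotically optimal strategy for machines with generalized extreme value (GEV) payoffs, taking the exact horizon as input. In the motivating application the machines are randomized search heuristics, and the number of runs one can afford is seldom known exactly. We ask how far this input can be weakened.

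### 1.1 Summary of Results

We consider a fixed number $k\ge2$ of GEV arms with bounded parameters and shape $\xi\le0$. This is the range in which [10] gives an additive guarantee. The horizon may be any $N\in[n,\lambda n]$, regret is measured against the best single arm for $N$, and we take the worst case over $N$ and over the arms.

In §2 we define a function $c(\lambda)$ by a variational problem that involves neither $k$ nor the parameter bounds. It vanishes exactly on an interval $[1,\lambda^*]$. Our results are as follows.

- The worst-case regret can be made to tend to zero if and only if $\lambda\le\lambda^*$ (Theorem 1).
- The proofs in [10] also assume that nonzero shapes are bounded away from zero. Under this assumption the optimal worst-case regret is $n^{-\Omega(1)}$ for $\lambda\le\lambda^*$. For $\lambda>\lambda^*$ it is $(2\mu_uc(\lambda)+o(1))/\ln n$, where $\mu_u$ bounds the location parameters (Theorem 1).
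- $2\le\lambda^*<3$ (Theorem 2). Knowing the horizon within a factor of two is enough, and knowing it within a factor of three is not.
- With no information about the horizon, the best worst-case rate is $1/\ln N$ under the extra assumption, and constant without it (Theorem 3).

The threshold comes from two competing effects. If the best arm changes inside the window, committing to one arm loses at one end of the window. On the other hand, a strategy can *beat* the best single arm by moving to a more erratic arm when its current record is high. The loss and the gain have the same order, and $\lambda^*$ is the largest window for which the gain always covers the loss.

### 1.2 Related Work

The problem is due to Cicirello and Smith [6]. For a known horizon and fixed $k$, the analysis in [10] gives regret $n^{-1/3}$ up to logarithmic factors. We reuse its exploration phase and its method of recovering an arm from three expected maxima. Carpentier and Valko [5] and Achab et al. [1] study second-order Pareto arms, also with the horizon as input.

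Bhatt, Li and Samorodnitsky [3] and Baudry, Russac and Kaufmann [2] give strategies that do not use the horizon. Their regret tends to zero on each fixed instance with exponential-type tails and a dominant arm. Our hard instances vary with $n$, so there is no conflict. We show that, over GEV arms, no such guarantee can be uniform.

The closest earlier work is that of Nishihara, Lopez-Paz and Bottou [9]. They observe that the best arm depends on the horizon and on the current record, and that a combination of arms can outperform every single arm. Their impossibility theorem rests on rare atoms, hidden in unknown distributions, that cannot be learned in time. Ours holds for known distributions in a three-parameter family, and has a matching upper bound.

For cumulative objectives, an unknown horizon costs a constant factor [7, 8]. Secretary problems with an uncertain number of candidates are studied in [11]. Lemma 2 uses the standard reduction of convex functions to hinge functions, familiar from the comparison of experiments [4].

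### 1.3 Notation

We write $y^+=\max(y,0)$ and $y^-=(-y)^+$. Euler's constant is $\gamma$, and $z_n=\ln n+\gamma$. The exponential law with rate $s$ is $\mathrm{Exp}(s)$. The letter $C$ and the constants in $O(\cdot)$ may depend on $k$, $\lambda$ and the parameter bounds, but not on the instance. The notation $\tilde O(\cdot)$ also hides powers of $\ln n$. Throughout, $n$ is sufficiently large.

## 2 Extreme Values and Records

This section collects the facts we need about GEV distributions, describes the state of the game just before its best pull, and defines $\lambda^*$.

Let $Z,Z_1,Z_2,\dots$ be independent standard Gumbel variables, so that $\mathbb P[Z\le z]=\exp(-e^{-z})$.

**Definition (GEV arm).** *The arm with parameters $\theta=(\mu,\sigma,\xi)$ pays $q_\theta(Z)$, where*
$$q_\theta(z)=\mu+\sigma\int_0^ze^{\xi s}\,ds .$$

The expected maximum of $N$ pulls is
$$m_N(\theta)=\mathbb E\,q_\theta(Z+\ln N)=\mu+\frac\sigma\xi\left(N^\xi\,\Gamma(1-\xi)-1\right).$$
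For a *Gumbel* arm ($\xi=0$) this reads $\mu+\sigma z_N$.

Fix constants $\mu_u>0$, $0<\sigma_\ell<\sigma_u$, $\xi_\ell<0$ and $\xi^*>0$. Our two parameter classes are
$$\Theta=[-\mu_u,\mu_u]\times[\sigma_\ell,\sigma_u]\times[\xi_\ell,0],\qquad \Theta^*=\{\theta\in\Theta:\ \xi=0\text{ or }\xi\le-\xi^*\}.$$

**Proposition 1.** *Let $\theta,\theta'\in\Theta$.*

*(a) If $N\le N'$, then $0\le m_{N'}(\theta)-m_N(\theta)\le CN^\xi\ln(N'/N)$.*

*(b) $|q_\theta(z)-q_{\theta'}(z)|\le C(1+z^2)e^{|\xi_\ell|z^-}\|\theta-\theta'\|$, and $|m_N(\theta)-m_N(\theta')|\le C(1+\ln N)^2\|\theta-\theta'\|$.*

*(c) For $z_0\in[z_n,z_n+\ln\lambda]$, define the tangent line $L(w)=q_\theta(z_0)+q_\theta'(z_0)(z_n+w-z_0)$. Then $q_\theta(z_n+w)\le L(w)$ for all $w$. For $n/2\le N\le\lambda n$,*
$$0\le L(\ln(N/n))-m_N(\theta)\le C|\xi|n^\xi=O(1/\ln n).$$

*Proof.* For (a), differentiate $m_N$ with respect to $\ln N$. For (b), differentiate $q_\theta$ with respect to $\theta$ and take expectations. These are finite because the left tail of $Z$ is doubly exponential.

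For (c), note that $q_\theta$ is concave. Put $D=Z+\ln N-z_0=Z+O(1)$. By Taylor's theorem, the tangent exceeds $q_\theta$ at $z_0+D$ by at most $\sigma|\xi|n^\xi D^2e^{|\xi_\ell|D^-}$. Take expectations, and use $|\xi|n^\xi\le1/\ln n$. □

**Definition (record law).** *For $x>0$, let $\mathbb P_x$ be the following law of a triple $(T,R,U)$. The variable $T$ is uniform on $(0,x)$, and $R\sim\mathrm{Exp}(x)$ is independent of $T$. Given both, $U-R\sim\mathrm{Exp}(T)$. The density is*
$$e^{-xr}\,te^{-t(u-r)},\qquad 0<t<x,\quad 0<r<u. \tag{2.1}$$
*We put $W=-\ln R-\gamma$, so that $\mathbb E_xW=\ln x$.*

In a game of length $xn$, the variable $T$ represents the time of the best pull, $W$ its height, and $U$ the record that it broke. To make this precise, let $V$ be an independent uniform variable on $(0,1)$, and set
$$T_j=\frac{j-V}{n},\qquad U_j=n\exp\Big(-\max_{l<j}Z_l\Big),\qquad U_1=\infty .$$

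**Proposition 2.** *Let $\tau$ be the index of the largest of $Z_1,\dots,Z_N$. Put $x=N/n$, $T=T_\tau$ and $R=ne^{-Z_\tau}$, so that $W=Z_\tau-z_n$. On an extended probability space there is a variable $U$ such that $(T,R,U)\sim\mathbb P_x$ and*
$$\mathbb P[U\ne U_\tau\mid R]\le(1+\ln N)/N .$$

*Proof.* The variables $ne^{-Z_j}$ are independent and $\mathrm{Exp}(1/n)$. Hence $\tau$ is uniform and independent of $R\sim\mathrm{Exp}(x)$. Given $(\tau,V,R)$, memorylessness gives $U_\tau-R\sim\mathrm{Exp}((\tau-1)/n)$.

For $s\le s'$, the total variation distance between $\mathrm{Exp}(s)$ and $\mathrm{Exp}(s')$ is at most $1-s/s'$. Since $\tau-1<nT<\tau$, a maximal coupling fails with conditional probability at most $1/\tau$. Now average over $\tau$. □

**Proposition 3.**

*(a) If $(T,R,U)\sim\mathbb P_x$ and $\nu>0$, then $(T/\nu,\nu R,\nu U)\sim\mathbb P_{x/\nu}$.*

*(b) The maps $x\mapsto\mathbb E_x[f(T,U)]$ and $x\mapsto\mathbb E_x[f(T,U)W]$ are Lipschitz on compact subsets of $(0,\infty)$, uniformly over measurable $f$ with $|f|\le1$.*

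*(c) Given $T$, the density of $\ln U$ is at most $1$.*

*Proof.* Part (a) is immediate. For (b), integrate out $u$ in (2.1). This leaves $\int_0^x\int_0^\infty e^{-xr}\bar f(t,r)\,dr\,dt$, with an extra factor $-\ln r-\gamma$ for the second map. Here $|\bar f|\le1$, and $\bar f$ does not depend on $x$.

For (c), the density at $\ln u$ is $u\int_0^uxe^{-xr}\,Te^{-T(u-r)}dr$. Writing $u=r+(u-r)$ and using $se^{-s}\le1/e$ bounds it by $2/e$. □

**Definition (threshold).** *A rule is a measurable function $\pi:(0,\infty)^2\to[0,1]$. For $0<a\le b$ and $\lambda\ge1$, let*
$$v(a,b)=\inf_\pi\max_{a\le x\le b}\Big\{(\ln x)^+-\mathbb E_x[\pi(T,U)W]\Big\},$$
$$c(\lambda)=\sup_{a>0}v(a,\lambda a)^+,\qquad\lambda^*=\sup\{\lambda:c(\lambda)=0\}.$$

Think of two arms that tie at $x=1$, with $\pi$ the probability of pulling the more erratic one. Relative to the steadier arm, the best single arm gains $(\ln x)^+$ and the rule gains $\mathbb E_x[\pi W]$.

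If $1\notin(a,b)$, a constant rule shows that $v(a,b)\le0$. So $c(1)=0$, and the supremum defining $c$ may be restricted to $a\in[1/\lambda,1]$. The function $c$ is nondecreasing, and it is continuous by Proposition 3(b). Therefore $c(\lambda)=0$ exactly when $\lambda\le\lambda^*$.

Finally, Proposition 3(a) gives, for every real $y$,
$$v_y:=\inf_\pi\max_{1\le x\le\lambda}\Big\{(\ln x-y)^+-\mathbb E_x[\pi(T,U)(W-y)]\Big\}=v(e^{-y},\lambda e^{-y}). \tag{2.2}$$
Thus $c(\lambda)=\sup\{v_y^+:0\le y\le\ln\lambda\}$.

## 3 The Max k-Armed Bandit Problem with an Uncertain Horizon

**Definition (instance and strategy).** *An instance over $\mathcal C\in\{\Theta,\Theta^*\}$ is a tuple $\mathcal G=(\theta_1,\dots,\theta_k)\in\mathcal C^k$. A strategy $S$ chooses the arm $I_j$ for pull $j$ using the earlier payoffs and independent randomness. We write $S_N(\mathcal G)$ for the expected maximum of its first $N$ payoffs, and $m_N^*=\max_im_N(\theta_i)$.*

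**Definition (regret).** *Let*
$$\mathrm{Reg}_N(S,\mathcal C)=\sup_{\mathcal G\in\mathcal C^k}\big(m_N^*-S_N(\mathcal G)\big),\qquad \mathcal R_n(\lambda,\mathcal C)=\inf_S\max_{n\le N\le\lambda n}\mathrm{Reg}_N(S,\mathcal C).$$

The strategy in the infimum may depend on $n$, $\lambda$, $k$ and $\mathcal C$, but not on $N$. The setting of [10] is $\lambda=1$. That paper also grants the player an initial payoff of $0$, which would change our lower bounds by exponentially small amounts.

We realize every game on one sequence of Gumbel variables by letting pull $j$ pay $q_{I_j}(Z_j)$, where $q_i=q_{\theta_i}$. This gives the correct law because $Z_j$ is independent of the past.

## 4 A Sharp Threshold

**Theorem 1.** *Fix $k\ge2$ and $\lambda\ge1$, and let $\alpha=\min(1,2\xi^*)/3$.*

*If $\lambda\le\lambda^*$, then*
$$\mathcal R_n(\lambda,\Theta)=O(1/\ln n)\qquad\text{and}\qquad\mathcal R_n(\lambda,\Theta^*)=\tilde O(n^{-\alpha}).$$

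*If $\lambda>\lambda^*$, then $c(\lambda)>0$,*
$$\liminf_{n\to\infty}\mathcal R_n(\lambda,\Theta)>0\qquad\text{and}\qquad\mathcal R_n(\lambda,\Theta^*)=\frac{2\mu_uc(\lambda)+o(1)}{\ln n}.$$

*The lower bounds hold even for strategies that are told the instance.*

We prove the lower bounds in §4.1 and the upper bounds in §4.2. We locate $\lambda^*$ in §4.3.

### 4.1 Lower bounds

The hard instances have two arms with slightly different scales that tie inside the window.

**Lemma 1.** *Let $0\le y\le\ln\lambda$ and $0<\eta\le1$, and put $W_j=Z_j-z_n$. Suppose that on pull $j$, arm 1 pays $W_j$ and arm 2 pays $W_j+\eta(W_j-y)$. Then every strategy, even one that sees $Z_j$ after pull $j$, satisfies*
$$\max_{n\le N\le\lambda n}\,(m_N^*-S_N)\ \ge\ \eta\Big(v_y-C\eta-C\,\frac{\ln n}{n}\Big).$$

*Proof.* For each $N$ we use the notation of Proposition 2. We have $m_N^*=\ln x+\eta(\ln x-y)^+$.

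**Claim 1.** $S_N\le\ln x+\eta\,\mathbb E[\mathbf 1\{I_\tau=2\}(W-y)]+C\eta^2$.

*Proof of Claim 1.* The first two terms are the expected payoff of pull $\tau$. Let $W'$ be the second largest of $W_1,\dots,W_N$. Every other pull pays at most $W'+\eta(W'-y)^+$, while pull $\tau$ pays at least $W-\eta(W'-y)^-$. So the maximum exceeds the payoff of pull $\tau$ by at most
$$\big(\eta|W'-y|-(W-W')\big)^+ .$$

Given $R'=e^{-W'-\gamma}$, the variable $R$ has a decreasing density on $(0,R')$. Hence $\mathbb P[W-W'\le d\mid W']\le1-e^{-d}\le d$, and the expected excess is at most $\frac12\eta^2\,\mathbb E(W'-y)^2$. This moment is bounded, because $|\ln R'|\le|\ln R|+R'$ and $R'-R\sim\mathrm{Exp}((N-1)/n)$. □

**Claim 2.** *There is a rule $\pi$, not depending on $N$, such that*
$$\mathbb E[\mathbf 1\{I_\tau=2\}(W-y)]=\mathbb E_x[\pi(T,U)(W-y)]+O(\ln n/n).$$

*Proof of Claim 2.* Let $\pi_j(u)=\mathbb P[I_j=2\mid U_j=u]$. The variable $\mathbf 1\{\tau=j\}(W-y)$ is a function of $U_j$ and $(Z_j,\dots,Z_N)$. The latter vector is independent of $(I_j,U_j)$. The left side therefore equals $\mathbb E[\pi_\tau(U_\tau)(W-y)]$. Put $\pi(t,u)=\pi_{\lceil nt\rceil}(u)$, with value zero beyond the last pull, and apply Proposition 2. □

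Every point of $[1,\lambda]$ lies within $1/n$ of an admissible $N/n$. The lemma now follows from the two claims, Proposition 3(b) and (2.2). □

*Proof of the lower bounds in Theorem 1.* Let $\lambda>\lambda^*$. Fix $y\in[0,\ln\lambda]$ with $v_y>0$, and put $z_0=z_n+y$. Arms $3,\dots,k$ will be copies of arm 1.

**Case $\Theta^*$.** Take
$$\theta_1=(\mu_u,\ \sigma_\ell,\ 0),\qquad\theta_2=(-\mu_u,\ \sigma_\ell+2\mu_u/z_0,\ 0).$$
Up to a common shift and the factor $\sigma_\ell$, these are the arms of Lemma 1 with $\eta=2\mu_u/(\sigma_\ell z_0)$. The regret at some $N$ is therefore at least $(2\mu_uv_y-o(1))/\ln n$. Now let $v_y$ approach $c(\lambda)$.

**Case $\Theta$.** For a small constant $\beta>0$, take
$$\theta_1=(0,\ \sigma_u,\ -\beta/z_0),\qquad\theta_2=\big(0,\ \sigma_u(1-e^{-\beta})/\beta,\ 0\big).$$
Both lie in $\Theta$ when $\beta$ is small and $n$ is large. The functions $q_1$ and $q_2$ agree at $z_0$. Their slopes there are $\sigma_ue^{-\beta}$ and $\sigma_ue^{-\beta}(1+\eta)$, where $\eta=(e^\beta-1)/\beta-1$.

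Keep the strategy's choices, but replace each payoff by its value on the tangent at $z_0$. By Proposition 1(c), this does not decrease $S_N$, and it increases $m_N^*$ by $O(1/\ln n)$. Lemma 1 applies to the tangent arms, so the true regret at some $N$ is at least
$$\sigma_ue^{-\beta}\eta\,(v_y-C\eta)-o(1).$$
Since $\eta\downarrow0$ as $\beta\downarrow0$, a small enough $\beta$ makes the leading term a positive constant. □

### 4.2 A matching strategy

#### 4.2.1 From two arms to k arms

A *selector* is a measurable map $\iota:(0,\infty)^2\to\{1,\dots,k\}$ such that each function $\iota(t,\cdot)$ is piecewise constant with at most $k-1$ jumps. The next lemma explains why $\lambda^*$ does not depend on $k$.

**Lemma 2.** *Let $L_1,\dots,L_k$ be affine functions. Call $L_i$ leading if it attains $\max_jL_j$ somewhere on $[0,\ln\lambda]$, and let $\Delta$ be the largest difference between the slopes of leading functions. For every finite $X\subset[1,\lambda]$ and every $\epsilon>0$, there is a random selector, drawn independently of $(T,R,U)$ from a finite list, such that*
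$$\mathbb E_x\,L_{\iota(T,U)}(W)\ \ge\ \max_iL_i(\ln x)-c(\lambda)\Delta-\epsilon\qquad\text{for all }x\in X.$$

*Proof.* Relabel so that $L_1,\dots,L_m$ form the upper envelope on $[0,\ln\lambda]$, from left to right. Then $L_{j+1}(w)-L_j(w)=d_j(w-y_j)$, where $d_j>0$, $\sum_jd_j\le\Delta$, and the $y_j\in[0,\ln\lambda]$ are increasing. Put
$$f(w)=\max_{j\le m}L_j(w)=L_1(w)+\sum_{j<m}d_j(w-y_j)^+ .$$

First suppose that $x$ is drawn from a distribution $p$ on $X$, and let $\bar W(t,u)=\mathbb E_p[W\mid T=t,U=u]$. By (2.1), the conditional density of $R$ is proportional to $e^{tr}\sum_{x>t}p(x)e^{-xr}$ on $(0,u)$. Only the upper limit depends on $u$, so $\bar W$ is nonincreasing in $u$.

It follows that $\iota=1+\#\{j:y_j<\bar W\}$ is a selector, where we set $\iota=1$ for $t$ beyond the support of $T$. It satisfies $\mathbb E_pL_\iota(W)=\mathbb E_pf(\bar W)$.

For every rule $\pi$ we have $\mathbb E_p(\bar W-y_j)^+\ge\mathbb E_p[\pi(T,U)(W-y_j)]$. Hence (2.2) gives
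$$\mathbb E_p(\bar W-y_j)^+\ge\mathbb E_p(\ln x-y_j)^+-c(\lambda).$$
Since also $\mathbb E_p\bar W=\mathbb E_p\ln x$, we obtain
$$\mathbb E_pL_\iota(W)\ge\mathbb E_pf(\ln x)-c(\lambda)\Delta. \tag{4.1}$$

Now let $K\subset\mathbb R^X$ be the convex hull, over all selectors, of the vectors
$$\big(\mathbb E_xL_\iota(W)-f(\ln x)+c(\lambda)\Delta\big)_{x\in X}.$$
If $K$ were disjoint from $(-\epsilon,\infty)^X$, a separating hyperplane would give a distribution $p$ whose inner product with every point of $K$ is at most $-\epsilon$. This contradicts (4.1). □

#### 4.2.2 Estimating the arms

**Lemma 3.** *Let $\mathcal C\in\{\Theta,\Theta^*\}$ and $n_0=\lceil n^{2/3}\rceil$. From $n_0$ pulls of an arm $\theta\in\mathcal C$ one can compute an estimate $\bar\theta$, lying in a fixed finite subset of $\mathcal C$, such that $\|\bar\theta-\theta\|=\tilde O(n^{-1/3})$ with probability at least $1-1/n$.*

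*Proof.* By the median-of-means bound [10, Lemma 2], $O(\epsilon^{-2}\ln(1/\delta))$ pulls estimate each of $m_1,m_2,m_4$ within $\epsilon$ with probability $1-\delta$. That bound uses only bounded variances, so it holds throughout $\Theta$. We have
$$\xi=\log_2\frac{m_4-m_2}{m_2-m_1},\qquad\sigma=\frac{\xi\,(m_2-m_1)}{(2^\xi-1)\Gamma(1-\xi)},\qquad\mu=m_1-\sigma\,\frac{\Gamma(1-\xi)-1}{\xi}.$$
The singularities at $\xi=0$ are removable, and $m_2-m_1$ and $m_4-m_2$ are bounded away from zero on $\Theta$. So $\theta\mapsto(m_1,m_2,m_4)$ is bi-Lipschitz on $\Theta$. Return the point of a finite $1/n$-net of $\mathcal C$ whose triple is nearest to the estimated one. □

#### 4.2.3 The strategy and its regret

Write $\bar q_i=q_{\bar\theta_i}$ and $J=[0,3\ln n]$.

> **Strategy $\mathcal S(n,\lambda)$:**
>
> 1. *(Exploration)* Pull each arm $n_0$ times, and compute $\bar\theta_i$ as in Lemma 3.
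>
> 2. *(Planning)* Discard every arm with $n^{\bar\xi_i}<(\ln n)^{-3}$. If none is retained, pull arm 1 from now on. Otherwise let $L_i$ be the tangent line of $\bar\theta_i$ at $z_0=z_n$, for each retained arm. Draw a selector $\iota$ for these lines from Lemma 2, with $X=\{N/n:n\le N\le\lambda n\}$ and $\epsilon=1/n$. Draw $V$.
>
> 3. *(Exploitation)* Number the remaining pulls $j=1,2,\dots$. On pull $j$, choose arm $I_j=\iota(T_j,\bar U_j)$, where
> $$\bar U_j=n\exp\big(-\max\{0,\bar Z_1,\dots,\bar Z_{j-1}\}\big).$$
> Then let $\bar Z_j$ be the point of $J$ at which $\bar q_{I_j}$ is nearest to the payoff received.

The following lemma gives all the upper bounds in Theorem 1.

**Lemma 4.** *For $S=\mathcal S(n,\lambda)$ and all $N\in[n,\lambda n]$,*
$$\mathrm{Reg}_N(S,\Theta)\le\sigma_uc(\lambda)+O(1/\ln n),\qquad\mathrm{Reg}_N(S,\Theta^*)\le\frac{2\mu_uc(\lambda)}{\ln n}+\tilde O(n^{-\alpha}).$$

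*Proof.* Fix an instance and $N$. Let $i^*$ be a best arm for $N$, and let $\xi$ be its shape.

**Case $n^\xi\le2(\ln n)^{-3}$.** Exploration alone gives $S_N\ge m_{n_0}(\theta_{i^*})$. By Proposition 1(a), the regret is at most $Cn^{2\xi/3}\ln n=O(1/\ln n)$. Over $\Theta^*$ this case forces $\xi\le-\xi^*$, so the regret is $\tilde O(n^{-2\xi^*/3})$.

**Case $n^\xi>2(\ln n)^{-3}$.** All estimates are accurate with probability at least $1-k/n$. On the complementary event, bound the maximum below by the first payoff. By Cauchy–Schwarz, that event contributes $\tilde O(n^{-1/2})$ to the regret.

Now condition on an accurate outcome of the exploration. Then $i^*$ is retained. Apply Proposition 2 to the $N'=N-kn_0$ exploitation pulls, and put $x'=N'/n$ and $x=N/n$.

**Claim 1.** $\mathbb P[I_\tau\ne\iota(T,U)]=\tilde O(n^{-1/3})$.

*Proof of Claim 1.* On $J$, every retained arm satisfies $|\bar q_i-q_i|=\tilde O(n^{-1/3})$ and $\bar q_i'\ge\sigma_\ell(\ln n)^{-9}$. So $|\bar Z_j-Z_j|\le\delta$ whenever $Z_j\in J$, for some $\delta=\tilde O(n^{-1/3})$. By monotonicity, $\bar Z_j$ is always within $\delta$ of the point of $J$ nearest to $Z_j$.

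We have $\mathbb P[Z_\tau>3\ln n]\le N'n^{-3}$ and
$$\mathbb P\Big[\max_{j<\tau}Z_j<0\Big]\le\sum_{j=1}^{N'}\frac{e^{-(j-1)}}{N'-j+1}=O(1/n).$$
Together with Proposition 2, this shows that $|\ln\bar U_\tau-\ln U|\le\delta$ except with probability $\tilde O(1/n)$.

When this inequality holds, the two selections can differ only if $\ln U$ is within $\delta$ of the logarithm of a jump point of $\iota(T,\cdot)$. By Proposition 3(c), that has probability at most $2k\delta$. □

**Claim 2.** *Let $\kappa=\sum_i|\bar\xi_i|n^{\bar\xi_i}$, summed over the retained arms. Then*
$$\mathbb E\,q_{I_\tau}(Z_\tau)\ge\mathbb E_xL_{\iota(T,U)}(W)-C\kappa-\tilde O(n^{-1/3}).$$

*Proof of Claim 2.* On $J$, all the functions $q_i$ and $\bar q_i$ are $O(\ln n)$. The event $Z_\tau\notin J$ has probability $O(1/n)$, and $q_i(Z_\tau)$ and $\bar q_i(Z_\tau)$ have second moments $O(\ln^2n)$. By Claim 1 and Proposition 1(b), replacing $q_{I_\tau}(Z_\tau)$ with $\bar q_{\iota(T,U)}(Z_\tau)$ therefore changes the expectation by $\tilde O(n^{-1/3})$.

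By Proposition 1(c), each difference $L_i(W)-\bar q_i(Z_\tau)$ is nonnegative, and their means sum to at most $C\kappa$. This proves the claim with $x'$ in place of $x$. The coefficients of the $L_i$ are $O(\ln n)$ and $|x-x'|=O(n^{-1/3})$, so Proposition 3(b) lets us pass to $x$. □

The maximum payoff is at least the payoff of pull $\tau$. By Proposition 1(b) and (c),
$$L_{i^*}(\ln x)\ge m_N(\bar\theta_{i^*})\ge m_N^*-\tilde O(n^{-1/3}).$$
Claim 2 and Lemma 2 now bound the conditional regret by
$$c(\lambda)\Delta+C\kappa+\tilde O(n^{-1/3}).$$

Over $\Theta$ we have $\Delta\le\sigma_u$ and $\kappa=O(1/\ln n)$.

Over $\Theta^*$, every retained arm has $\bar\xi_i=0$. Thus $\kappa=0$ and $L_i(w)=\bar\mu_i+\bar\sigma_i(z_n+w)$. Any two leading lines meet at some $w\in[0,\ln\lambda]$, so
$$|\bar\sigma_i-\bar\sigma_j|=\frac{|\bar\mu_i-\bar\mu_j|}{z_n+w}\le\frac{2\mu_u}{\ln n}.$$
This bounds $\Delta$, and completes the proof of the lemma and of Theorem 1. □

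### 4.3 Locating the threshold

**Theorem 2.** *We have $c(2)=0$ and $c(3)>10^{-3}$. Hence $2\le\lambda^*<3$.*

*Proof.* See Appendix A. □

Our last result concerns strategies that are told nothing about the horizon.

**Theorem 3.** *Fix $k\ge2$. Every single strategy $S$, run for all horizons, satisfies*
$$\limsup_{N\to\infty}\mathrm{Reg}_N(S,\Theta)>0\qquad\text{and}\qquad\limsup_{N\to\infty}\,(\ln N)\,\mathrm{Reg}_N(S,\Theta^*)>0.$$
*There is such a strategy with $\mathrm{Reg}_N(S,\Theta)=O(1)$, and there is one with $\mathrm{Reg}_N(S,\Theta^*)=O(1/\ln N)$.*

*Proof.* The lower bounds are Theorem 1 with $\lambda=3$. Pulling the arms in rotation has regret $O(1)$ by Proposition 1(a). The last assertion is proved in Appendix A. □

## 5 Conclusions

For GEV arms with bounded parameters and nonpositive shape, worst-case asymptotic optimality survives uncertainty in the horizon up to a factor $\lambda^*\in[2,3)$, and no further. Beyond that factor, even knowing the distributions does not help. Excluding small nonzero shapes then restores convergence, but only at the rate $1/\ln n$.

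We have not found a closed form for $\lambda^*$, and we do not claim that the rates below the threshold are optimal. We have also left aside positive shapes, for which the guarantee of [10] is multiplicative.

## Appendix A

**Theorem 2.** *We have $c(2)=0$ and $c(3)>10^{-3}$. Hence $2\le\lambda^*<3$.*

*Proof.* Put $h(r)=\ln r+\gamma$. This function changes sign once, from negative to positive, at $r_0=e^{-\gamma}$. For a rule $\pi$, let
$$g(x)=\mathbb E_x[(1-\pi(T,U))\,h(R)].$$
Since $h(R)=-W$ and $\mathbb E_xW=\ln x$, the loss in the definition of $v$ is
$$(\ln x)^+-\mathbb E_x[\pi W]=(\ln x)^--g(x). \tag{A.1}$$

We use the integrals
$$\int_0^\infty h(r)e^{-sr}dr=\psi(s):=-\frac{\ln s}{s},\qquad\int_0^\rho h(r)\,dr=\rho\,(h(\rho)-1),$$
$$\int_\rho^\infty h(r)e^{-sr}dr=\frac{e^{-s\rho}}{s}\big(h(\rho)+\varphi(s\rho)\big). \tag{A.2}$$
Here $\varphi(z)=\int_0^\infty e^{-w}(z+w)^{-1}dw$. It is at most $1/z$, and at least $1/(z+1)$ by Jensen's inequality.

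**Claim 1.** $v(a,2a)\le0$ *for* $\frac12<a<1$.

*Proof of Claim 1.* Let $\rho=e^{3/2-\gamma}=2.516\ldots$, so that $h(\rho)=3/2$. Let $t_0=(2a-3.4/\rho)^+$. Use the rule
$$\pi(t,u)=\begin{cases}0&\text{if }t>t_0\text{ and }u>\rho,\\1&\text{otherwise.}\end{cases}$$
In words, the steadier arm is used only when it is late and the record is still low.

For $x\in[a,2a]$, put $z=\rho x$ and $d=\rho(x-t_0)$. Then
$$z<5.1,\qquad 0<d\le3.4,\qquad d\ge\min(z,\,3.4-z).$$
By (2.1),
$$g(x)=\int_{t_0}^x\int_0^\infty h(r)\,e^{-xr}e^{-t(\rho-r)^+}\,dr\,dt. \tag{A.3}$$

On $r>\rho$, use (A.2). On $r<\rho$, substitute $r=\rho(1-w)$ and $s=\rho(x-t)$ to obtain
$$e^{-z}\int_0^d\!\int_0^1\big(\tfrac32+\ln(1-w)\big)e^{sw}\,dw\,ds=e^{-z}\sum_{j\ge1}\frac{(\frac32-H_j)\,d^j}{j\cdot j!},$$
where $H_j$ is the $j$th harmonic number. Therefore
$$g(x)\ge d\,e^{-z}\big(A(z)+B(d)\big), \tag{A.4}$$
where
$$A(z)=\frac3{2z}+\frac1{z(z+1)},\qquad B(d)=\frac12-\sum_{j\ge3}\frac{(H_j-\frac32)\,d^{j-1}}{j\cdot j!}.$$

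Both $A$ and $B$ are decreasing. The terms with $3\le j\le10$ sum to $0.0983\ldots$ at $d=1.7$ and to $0.8046\ldots$ at $d=3.4$. Each later term is less than a third of its predecessor. This gives
$$B(1.7)>0.4,\qquad B(3.4)>-0.31.$$
Since $A(5.1)>0.32$, we have $g(x)>0$ throughout the window. By (A.1), this settles $x\ge1$.

Now let $x<1$, so that $z<\rho$. We must show that $g(x)\ge\ln(\rho/z)$. The factor $e^{-t(\rho-r)^+}$ is nondecreasing in $r$, so the inner integral in (A.3) is at least $e^{-t(\rho-r_0)}\psi(x)\ge0$. Thus raising $t_0$ can only lower $g(x)$, and we may assume $d=\min(z,3.4-z)$.

*Suppose $z\le1.7$.* Then $d=z$ and $t_0=0$. Apply the substitution above to both terms of $\mathbb E_x[\pi W]=\mathbb E_x[W;R\le\rho]-\mathbb E_x[W;R\le\rho<U]$. This gives
$$\mathbb E_x[\pi W]=e^{-z}\sum_{j\ge2}\frac{z^j}{j!}\Big(1-\frac1j\Big)\Big(H_j-\frac32\Big)\ge0,$$
so the loss is nonpositive.

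*Suppose $1.7\le z<\rho$.* Then $d=3.4-z\le1.7$, and (A.4) gives
$$g(x)\ge F(z):=(3.4-z)\,e^{-z}\,(0.4+A(z)).$$
The function $F$ is convex, being a product of positive, decreasing, convex functions. It therefore lies above its tangents. Since $\ln(\rho/z)$ is also convex, it suffices to compare it with a tangent at the endpoints of each interval below.

| Interval | Tangent point | $F$ | $F'$ | Tangent at endpoints | $\ln(\rho/z)$ at endpoints |
|---|---|---|---|---|---|
| $[1.7,\,2.3]$ | $2$ | $0.2494\ldots$ | $-0.5250\ldots$ | $>0.406,\ >0.091$ | $<0.393,\ <0.090$ |
| $[2.3,\,\rho]$ | $2.3$ | $0.1305\ldots$ | $-0.2912\ldots$ | $>0.130,\ >0.067$ | $<0.090,\ =0$ |

The tangent is the larger at all four endpoints. □

**Claim 2.** $v(0.8,\,2.4)>10^{-3}$.

*Proof of Claim 2.* Let $\pi$ be any rule, and define
$$\omega_t(r)=\mathbf 1\{t<0.8\}\,e^{-0.8r}+8e^{-2.4r},\qquad\Phi_t(u)=\int_0^uh(r)e^{tr}\omega_t(r)\,dr .$$
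By (2.1),
$$g(0.8)+8g(2.4)\le\int_0^{2.4}Q(t)\,dt,\qquad\text{where }Q(t)=\int_0^\infty te^{-tu}\,\Phi_t(u)^+\,du .$$

The function $\Phi_t$ starts at zero, decreases up to $r_0$, and increases afterwards. Suppose that $\Phi_t(u_0)\le0$ for some $u_0\in(r_0,\infty]$. Then $\Phi_t\le0$ up to $u_0$, and Fubini's theorem gives
$$Q(t)\le\int_{u_0}^\infty h(r)\,\omega_t(r)\,dr. \tag{A.5}$$
We apply this on four ranges of $t$. We use the facts that $\psi$ decreases on $(0,e)$ and that $h(r)e^{-sr}\le h(r)e^{-sr_0}$ for $s\ge0$.

- For $0<t\le0.4$, we have $\Phi_t(\infty)\le\psi(0.4)+8\psi(2)<0$. So $Q(t)=0$.

- For $0.4<t<0.8$, we have
$$\Phi_t(3)\le e^{-(0.8-t)r_0}\big[3(h(3)-1)+8\psi(1.6)\big]<0.$$
By (A.5) and (A.2),
$$Q(t)\le\frac{e^{-2.4}}{0.8}\Big(h(3)+\frac1{2.4}\Big)+\frac{8e^{-7.2}}{2.4}\Big(h(3)+\frac1{7.2}\Big)<0.242 .$$

- For $0.8\le t\le1.4$, we have $\Phi_t(\infty)=8\psi(2.4-t)\le0$. So $Q(t)=0$.

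- For $1.4<t<2.4$, we have $\Phi_t(1.5)\le12\,e^{-(2.4-t)r_0}(h(1.5)-1)<0$. Hence
$$Q(t)\le\frac{8e^{-3.6}}{2.4}\Big(h(1.5)+\frac1{3.6}\Big)<0.115 .$$

Thus $g(0.8)+8g(2.4)<0.4\cdot0.242+0.115<0.212$. By (A.1), the loss at $0.8$ plus eight times the loss at $2.4$ exceeds $\ln1.25-0.212>0.011$. One of the two losses therefore exceeds $0.011/9>10^{-3}$. □

Claim 1 gives $c(2)=0$, and Claim 2 gives $c(3)>10^{-3}$. Since $c$ is continuous and nondecreasing, $2\le\lambda^*<3$. □

**Theorem 3 (last assertion).** *There is a strategy $S$, not depending on the horizon, with $\mathrm{Reg}_N(S,\Theta^*)=O(1/\ln N)$.*

*Proof.* For each power of two $n$ above a large constant, let epoch $n$ consist of the pulls in $(n/2,n]$. At the start of the epoch, estimate every arm afresh using Lemma 3. For the rest of the epoch, exploit an arm $i_n$ that maximizes $m_n(\bar\theta_i)$. The pulls before the first epoch go to arm 1.

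Fix a large $N$. The first $N$ pulls include $N'=N-O(N^{2/3})$ exploitation pulls, of which $N_n\le n$ lie in epoch $n$. The arms used on these pulls are independent of their Gumbel variables. The position of the largest of these variables is uniform and independent of its value. Hence
$$S_N\ge\sum_n\frac{N_n}{N'}\,\mathbb E\,m_{N'}(\theta_{i_n}).$$
By Proposition 1(a), replacing $m_{N'}$ with $m_N$ costs $O(N^{-1/3})$.

We claim that for every epoch $n<2N$, with $D=|\ln(N/n)|$,
$$m_N^*-\mathbb E\,m_N(\theta_{i_n})\le C\,\frac{1+D}{\ln n}. \tag{A.6}$$
Inaccurate estimates contribute $O((\ln N)/n)$, which satisfies this bound. Accurate estimates give $m_n^*-m_n(\theta_{i_n})\le\delta$ for some $\delta=\tilde O(n^{-1/3})$.

If the instance has no Gumbel arm, then each arm's expected maximum changes by at most $Cn^{-\xi^*}D$ between horizons $n$ and $N$, and (A.6) follows.

Otherwise, both $i_n$ and the best arm for $N$ are Gumbel arms, because the other arms in $\Theta^*$ have uniformly bounded expected maxima. The advantage of the best arm for $N$ over $i_n$ at a horizon $M$ then has the form $b+b'z_M$, with $|b|\le2\mu_u$. So
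$$b+b'z_N=\frac{z_N}{z_n}(b+b'z_n)-b\,\frac{z_N-z_n}{z_n}\le(1+D)\,\delta+\frac{2\mu_uD}{z_n},$$
which again gives (A.6).

Summing (A.6) over the epochs $n=2^s<2N$ bounds the regret by
$$C\sum_s\frac{2^s}{N}\cdot\frac{1+|\ln(N/2^s)|}{s}+O(N^{-1/3})=O(1/\ln N).\qquad\square$$
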